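# Hard Capacity Limits in Price-Coordinated Battery Charging: Universal Power Laws and a Sharp ε-Nash Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the battery charging Mean Field Game (MFG) of Al Dandachly, Gao and Malhamé when the state of charge must stay within capacity almost surely. Noise acts on the state of charge, while the control acts only on the ramp rate. Power and ramp rate are unbounded, both noise intensities are positive, and initial states lie in a compact set away from the capacity limits. We show that the equilibrium, which exists and is unique for every continuous nondecreasing price function $\alpha$, is heavy-tailed with exponents that do not depend on the data. The charging power exceeds a large level $v$ with probability of order $v^{-5}$ and for an expected time of order $v^{-6}$. The ramping cost has tail index $5/4$. As a consequence, the MFG strategy is an $\varepsilon_N$-Nash equilibrium against decentralized deviations, with $\varepsilon_N\to0$, if and only if $\int_{|v|\ge1}|\alpha(v)|v^{-6}dv<\infty$. Moreover, an agent that faces a given bounded price and accepts a small violation probability $\eta$ saves an amount of exact order $\eta^{1/5}$.

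## I. INTRODUCTION

A broadcast price is a simple way to coordinate a large fleet of batteries, and MFG theory [2], [3] turns such a price into decentralized charging strategies. Al Dandachly, Gao and Malhamé [1] proposed a model in which the charging power is a state and the ramp rate is the control. They proved that its MFG equilibrium exists and is unique for every continuous increasing price. They left two problems open: hard constraints, and the $\varepsilon$-Nash property in a finite fleet.

Almost sure state constraints for diffusions go back to Lasry and Lions [4], where the control acts directly on the noisy coordinate. In that setting Porretta and Ricciardi [5] solved the ergodic MFG. For a quadratic cost, their equilibrium density vanishes like the squared distance to the boundary. Recent probabilistic treatments of state constraints are [6], [7]. Constrained MFGs with control on the acceleration were studied without noise by Achdou, Mannucci, Marchi and Tchou [8]. Stochastic barrier functions of high relative degree are considered in [9] (see the correction [10]), with the aim of certifying safety. Chance constraints in continuous time are treated in [11], and their convergence to almost sure constraints is proved for a PDE control problem in [12].

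In the model of [1], the control cannot act directly on the coordinate that the noise pushes toward the boundary. To our knowledge, no tail estimates for optimal trajectories were available in this situation. We obtain sharp ones, and they decide the $\varepsilon$-Nash question.

**Contribution**: All results hold under Assumptions 1 and 2 below, with no bound on power or ramp rate.

First, we prove matching upper and lower power laws for the best response to any bounded deterministic price, and hence for the equilibrium (Theorem 2). The idea is as follows. A visit at distance $\delta$ from a capacity limit costs about $\delta^{-4}$. Enlarging the battery by a multiple of $\delta$ removes most of this cost, yet by convexity it saves only $O(\delta)$ on average. The visit therefore has probability $O(\delta^5)$. Shrinking the battery gives the reverse bound.

Second, we characterize the prices for which the MFG strategy is asymptotically Nash against decentralized deviations (Theorem 3). Cubic prices qualify and quintic prices do not, although both have a unique MFG equilibrium. Against fully informed deviations we prove the property for growth exponents below $9/2$, with rate $1/N$ for Lipschitz prices. A modified strategy restores it for all prices of polynomial growth (Proposition 1).

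Third, we show that replacing the hard constraint by a chance constraint of level $\eta$ lowers the best-response cost by the exact order $\eta^{1/5}$ (Theorem 4).

**Notation**: $c,C$ are positive constants that depend on the data and may change from line to line. A subscript records a further dependence. $f\asymp g$ means $cg\le f\le Cg$. We write $y^\pm=\max(\pm y,0)$, $\langle z\rangle=(1+z^2)^{1/2}$ and $\mathbb E[Y;G]=\mathbb E[Y\mathbf 1_G]$. The measure $dt\otimes\mathbb P$ on $[0,T]\times\Omega$ is $\nu$, and $\|\cdot\|$ is the norm of $L^2(\nu)$. We often use the following standard fact. For $Y\ge0$ on a finite measure space with measure $\mu$, and $r>1$,

$$\mu(Y>v)\le Cv^{-r}\ \ \forall v>0\iff \int_GY\,d\mu\le C'\mu(G)^{1-1/r}\ \ \forall G.\tag{W}$$

## II. Model and Problem Formulation

As in [1], each of $N$ agents has a state of charge (SOC) $x_1$, a charging power $x_2$ and a ramp rate $u$. On $[0,T]$,

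$$dx_1=(\kappa x_2-b(t))\,dt+\sigma_1dw_1,\qquad dx_2=u\,dt+\sigma_2dw_2.\tag{1}$$

All Brownian motions are independent. The agent index is omitted where possible.

### A. Cost Functional with Price Coupling

Given a price $p$, an agent pays

$$J(u;p)=\mathbb E\Big[\int_0^T\Big(\tfrac R2u^2+\tfrac12|x-r_x|_Q^2+p\,x_2\Big)dt+\tfrac12|x(T)-r_x(T)|_{Q_T}^2\Big],\tag{2}$$

where $|y|_Q^2=y^\top Qy$. In the fleet the price is $p^N=\alpha(\bar x_2^N-r_g)$, with $\bar x_2^N=\frac1N\sum_jx_{2,j}$. Let $E>0$ be the battery capacity and $\mathcal D=(0,E)\times\mathbb R$.

**Assumption 1.** $\kappa,\sigma_1,\sigma_2,R>0$ and $Q,Q_T\ge0$. The functions $b,r_x,r_g$ are deterministic, bounded and measurable. The initial states are i.i.d., independent of the noise, and supported in a compact subset of $\mathcal D$.

**Assumption 2.** $\alpha:\mathbb R\to\mathbb R$ is continuous and nondecreasing.

By rescaling $x_1,x_2,u$ and the cost, we take $\kappa=\sigma_1=R=1$ and write $\sigma=\sigma_2$. This affects none of the exponents or growth conditions below.

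### B. Capacity Constraint

Let $(\mathcal F_t)$ be the augmented filtration of an agent's own initial state and noise. A control is an $(\mathcal F_t)$-progressive process with $\|u\|<\infty$. Define

$$\mathcal K_\theta=\{u:\ x_1(t)\in[-\theta,E+\theta]\text{ for all }t\le T,\text{ a.s.}\},\qquad\mathcal K=\mathcal K_0 .$$

Controls in $\mathcal K$ are called *safe*. Each $\mathcal K_\theta$ is closed and convex, because the state path is a continuous affine function of $u$. The distance to the capacity limits is $d=\min(x_1,E-x_1)$.

**Remark 1.** A hard bound on power or ramp rate cannot be added. With either bound, $x_1(T)$ is a nondegenerate Gaussian variable plus a bounded variable, so no control is safe.

## III. Mean Field Game Equilibrium

An *MFG equilibrium* is a control $u^\star\in\mathcal K$, with state $x^\star$, and a deterministic price $p^\star$ such that:

(i) **Optimality:** $u^\star$ minimizes $J(\cdot\,;p^\star)$ over $\mathcal K$.

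(ii) **Consistency:** $p^\star(t)=\alpha(\mathbb Ex_2^\star(t)-r_g(t))$.

For a bounded measurable deterministic $p$, the functional $J=J(\cdot\,;p)$ is continuous and quadratic, and

$$J(u')\ge J(u)+DJ(u)[u'-u]+\tfrac12\|u'-u\|^2.\tag{3}$$

For a stopping time $\tau$, let $e_\tau=\mathbb E[\int_\tau^Tu^2dt\mid\mathcal F_\tau]$ be the remaining *effort*. Let $V_\tau$ be the conditional expected cost on $[\tau,T]$. The conditional second moment of $\sup_{t\ge\tau}|x(t)|$ is at most $C(1+|x(\tau)|^2+e_\tau)$. Hence, whenever $x_1(\tau)\in[0,E]$,

$$\tfrac14e_\tau-C(1+|x_2(\tau)|)\le V_\tau\le C(1+x_2(\tau)^2+e_\tau).\tag{4}$$

### A. The Cost of Staying Within Capacity

For $x\in\mathcal D$ set

$$\Lambda(x)=d^{-4}+\frac{(x_2^-)^3}{x_1}+\frac{(x_2^+)^3}{E-x_1}.$$

Then $c(1+x_2^2)\le\Lambda\le C(d^{-4}+x_2^4)$. The cubic terms are the braking costs of the deterministic theory [8]. The next lemma combines stochastic backstepping [13] with a barrier Lyapunov function [14]. It is used with $k=4$ except in Proposition 1.

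**Lemma 1 (Safe Continuation).** *Fix $k\ge4$. From any stopping time $\tau$ with $x(\tau)\in\mathcal D$, there is a continuation that keeps $x_1$ in $(0,E)$ and has $e_\tau\le C\Lambda(x(\tau))$. The constant depends only on $k$ and on upper bounds for $T,\sigma,\sup|b|,E,1/E$. Moreover, $\mathbb E[\int_\tau^T|x_2|^{k+2}dt\mid\mathcal F_\tau]$ is bounded for $x(\tau)$ in any compact subset of $\mathcal D$.*

*Proof.* Let $\rho=x_1(E-x_1)/E$, so that $d/2\le\rho\le d$ and $\rho'^2=1-4\rho/E$. Set

$$z=\rho x_2-k\rho',\qquad u=-Mz\langle z\rangle\rho^{-3},$$

and let $\mathcal L$ be the closed-loop generator. For $4\le n\le k$,

$$\mathcal L\rho^{-n}=n\rho^{-n-2}\Big[\big(\tfrac{n+1}2-k\big)\rho'^2-\rho'z+O(\rho)\Big]\le n\rho^{-n-2}\big[-1+\tfrac12z^2+C\rho\big].$$

We have $|x_2|\le C\langle z\rangle/\rho$. So $z$ has drift $\rho u+O(\langle z\rangle^2\rho^{-2})$ and diffusion coefficients $O(\langle z\rangle/\rho)$. For $m\ge3$ we have $\langle z\rangle^{m+1}\asymp1+z^2\langle z\rangle^{m-1}$, and Itô's formula gives

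$$\mathcal L(\rho^{-n}\langle z\rangle^m)\le\rho^{-n-2}\big[C_1+(C_1-M)z^2\langle z\rangle^{m-1}\big],$$

with $C_1$ independent of $M$. If $M\ge(n+2)C_1$, the function $W=\rho^{-n}(1+\langle z\rangle^m/C_1)$ therefore satisfies

$$\mathcal LW\le C-c\,\rho^{-n-2}\langle z\rangle^{m+1}.$$

Choose $M$ so that this holds for both $(n,m)=(4,3)$ and $(k,k+1)$. The sublevel sets of $W$ are compact in $\mathcal D$. By localization, the state never leaves $\mathcal D$, and

$$\mathbb E\Big[\int_\tau^T\rho^{-n-2}\langle z\rangle^{m+1}dt\Bigm|\mathcal F_\tau\Big]\le C(1+W(x(\tau))).$$

The second pair gives the moment bound. The first gives

$$e_\tau\le C(d^{-4}+|x_2|^3/d).\tag{5}$$

This is the claim unless the agent moves away from the nearer limit at a speed $v\ge1+4\sup|b|$. In that case, say $x_1(\tau)=d$ and $x_2(\tau)=v$. Use $u=0$ until $x_1$ leaves $(d/2,3E/4)$ or $x_2$ leaves $(v/2,2v)$, and then use the feedback.

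During the first phase $e^{-vx_1/2}$ is a supermartingale, so an exit at $d/2$ has probability at most $e^{-vd/4}$. An exit of $x_2$ has probability at most $Cv^{-2}$. By (5),

$$e_\tau\le C\big(d^{-4}+v^3+(e^{-vd/4}+v^{-2})v^3/d\big)\le C(d^{-4}+v^3).$$

The first phase stays in a compact set, so the moment bound persists. ∎

**Lemma 2 (Forced Ramping).** *Let $K\ge1$, let $\delta$ be small depending on $K$, and put $h=\delta^2/K$. Let $u\in\mathcal K$ and let $\tau$ be a stopping time. On $\{x_1(\tau)\le\delta,\ |x_2(\tau)|\le K/\delta,\ \tau\le T-h\}$, with conditional probability at least $c_K$, both of the following hold:*

- *$\int_\tau^{\tau+h}u^2dt\ge\delta^{-4}$;*
- *at some time in $[\tau,\tau+h]$, $x_2=3K/\delta$ and $x_1\le E/4$.*

*The symmetric statement holds at the upper limit.*

*Proof.* Let $\beta_1,\beta_2$ be the noise increments after $\tau$. By Brownian scaling, the event

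$$\beta_1(h)\le-5\delta,\qquad\sup_{[0,h]}|\beta_1|\le6\delta,\qquad\sigma\sup_{[0,h]}|\beta_2|\le K/\delta$$

has probability at least $c_K$. On it, $x_1(\tau+h)\ge0$ and $h\sup|b|\le\delta$ force $\int_\tau^{\tau+h}x_2dt\ge3\delta$. Hence $x_2$ reaches $3K/\delta$. At the first such time, $x_1\le11\delta$ and the integral of $u$ since $\tau$ is at least $K/\delta$. The Cauchy–Schwarz inequality gives the effort bound. ∎

### B. Existence and Uniqueness

With Lemma 1 in hand, the convex potential of [1] applies to the constrained game.

**Theorem 1 (Existence and Uniqueness).** *Under Assumptions 1 and 2 there is exactly one MFG equilibrium. It has the feedback form $u^\star(t)=\gamma^\star(t,x^\star(t))$. Furthermore,*

$$J(u;p^\star)\ge J(u^\star;p^\star)+\tfrac12\|u-u^\star\|^2\tag{6}$$

*for every safe $u$, even one adapted to a larger filtration in which $w$ remains Brownian.*

*Proof.* Let $\Phi'=\alpha$ and $\Pi(u)=J(u;0)+\int_0^T\Phi(\mathbb Ex_2-r_g)dt$. This functional is continuous and strongly convex, and $\mathcal K\neq\emptyset$ by Lemma 1. So exactly one $u\in\mathcal K$ satisfies $D\Pi(u)[u'-u]\ge0$ for all $u'\in\mathcal K$. Since $D\Pi(u)=DJ(u;p)$ for $p=\alpha(\mathbb Ex_2-r_g)$, this inequality is equivalent to (i) and (ii).

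For a safe $u$ in a larger filtration, let $\hat u(t)=\mathbb E[u(t)|\mathcal F_T]=\mathbb E[u(t)|\mathcal F_t]$. Its state is $\mathbb E[x|\mathcal F_T]$, so $\hat u\in\mathcal K$. Thus $DJ(u^\star)[u-u^\star]=DJ(u^\star)[\hat u-u^\star]\ge0$, and (3) gives (6).

Finally, let $\gamma^\star(t,y)=\mathbb E[u^\star(t)\mid x^\star(t)=y]$. An Itô process with integrable drift and constant diffusion has the same one-time marginals as a weak solution of the equation with the drift conditioned on the current state [15, Cor. 3.7]. Here that solution is safe, by path continuity, and its cost is $J(u^\star;p^\star)-\frac12\|u^\star-\gamma^\star(\cdot,x^\star)\|^2$. By (6), the norm vanishes. ∎

## IV. Power Laws for the Best Response

In this section $p$ is any bounded measurable deterministic price, $u$ is the unique minimizer of $J$ over $\mathcal K$, and $x$ is its state. Put

$$X=\sup_{t\le T}|x_2(t)|,\qquad d_{\min}=\inf_{t\le T}d(t),\qquad\mathcal E=\int_0^Tu^2dt .$$

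Then $\mathbb EX^2<\infty$. By Fubini's theorem,

$$DJ(u)[\psi]=\mathbb E\int_0^T(u+g)\psi\,dt\tag{7}$$

for a process $g$, not necessarily adapted, with $|g|\le C(1+X)$.

### A. Consequences of Optimality

**Lemma 3 (Marginal Value of Capacity).** *There is $L<\infty$ such that, for all $\theta\ge0$ and $u'\in\mathcal K_\theta$,*

$$J(u')-J(u)\ge DJ(u)[u'-u]\ge-L\theta .\tag{8}$$

*Also, $e_\tau\le C\Lambda(x(\tau))$ on $\{d(\tau)>0\}$ for every stopping time $\tau$.*

*Proof.* The function $\theta\mapsto\inf_{\mathcal K_\theta}J$ is convex. It is finite near $0$ by Lemma 1, applied to a slightly smaller battery. Let $-L$ be a subgradient at $0$. For $\epsilon\in(0,1)$, the control $u+\epsilon(u'-u)$ lies in $\mathcal K_{\epsilon\theta}$, so it costs at least $J(u)-L\epsilon\theta$. Letting $\epsilon\to0$ proves (8).

Switching at $\tau$ to the continuation of Lemma 1 cannot lower the cost on any event of $\mathcal F_\tau$. With (4), this gives the second claim. ∎

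Define the set of slow states near the boundary,

$$B(\delta,K)=\{(t,x):\ d\le\delta,\ |x_2|\le K/\delta,\ t\le T-\delta^2/K\}.$$

**Lemma 4 (Slow Visits Are Rare).** *Let $K\ge1$ and let $\delta$ be small depending on $K$. The probability that $(t,x(t))$ visits $B(\delta,K)$ is at most $C_K\delta^5$. The expected time spent there is at most $C_K\delta^7$.*

*Proof.* Let $\tau$ be the entrance time and $A=\{\tau<\infty\}$. By Lemma 2, $e_\tau\ge c_K\delta^{-4}$ on $A$.

Put $\theta=M\delta$. On $A$, switch at $\tau$ to Lemma 1 for the interval $(-\theta,E+\theta)$. If $\theta\le1$, the new remaining cost is at most

$$C(\theta^{-4}+K^3\delta^{-3}/\theta)\le CK^3\delta^{-4}/M .$$

Take $M$ large and then $\delta$ small. By (4), the switch saves at least $e_\tau/8$ on $A$. So (8) yields

$$\mathbb E[e_\tau;A]\le8LM\delta .$$

Let $\tau_1=\tau$, and let $\tau_{j+1}$ be the first visit at or after $\tau_j+\delta^2/K$. The windows $[\tau_j,\tau_j+\delta^2/K)$ are disjoint and cover all visits. By Lemma 2, each carries conditional expected effort at least $c_K\delta^{-4}$. Hence $\sum_j\mathbb P(\tau_j<\infty)\le C_K\delta^5$, which gives both claims. ∎

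In particular $d>0$ holds $\nu$-a.e. Lemma 4 does not cover fast states or the end of the horizon. The next lemma is the tool for both.

**Lemma 5 (Bounds on the Ramp Rate).** *We have, $\nu$-a.e.,*

$$-C\Lambda(x)\le u\,x_2\le C(d^{-4}+|x_2|).\tag{9}$$

*Moreover, for large $v$,*

$$I:=\mathbb E\int_{T-v^{-2}}^T|u|\,\mathbf 1_{\{|u|>v^3\}}dt\le Cv^{-4}.\tag{10}$$

*Proof.* Let $t<T$ be a Lebesgue point of $s\mapsto u(s)\in L^2(\Omega)$. Let $\varsigma\in\{-1,1\}$, and let $A\in\mathcal F_t$ be an event on which $x(t)$ lies in a fixed compact subset of $\mathcal D$. Set

$$\tau_h=(t+h)\wedge\inf\{s\ge t:|x(s)-x(t)|\ge h^{1/4}\}.$$

By Chebyshev's inequality, $\mathbb P(\tau_h<t+h)\le Ch^{1/2}$.

On $A$, define $u'=u+\varsigma x_2(t)/h$ on $[t,\tau_h]$, followed by Lemma 1. Elsewhere let $u'=u$. For small $h$ this control is safe. On $A$, its state $x'(\tau_h)$ stays in a fixed compact subset of $\mathcal D$ and tends in probability to $y=(x_1(t),(1+\varsigma)x_2(t))$.

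Split the derivative of the cost in $DJ(u)[u'-u]\ge0$ at time $\tau_h$. The part before $\tau_h$ equals

$$\varsigma\,\mathbb E\Big[\frac{x_2(t)}h\int_t^{\tau_h}u\,ds;A\Big]+O(h)\ \longrightarrow\ \varsigma\,\mathbb E[x_2(t)u(t);A].$$

By convexity, the part after $\tau_h$ is at most the difference of the remaining costs. By (4), this is at most $C\,\mathbb E[\Lambda(x'(\tau_h))+|x_2(\tau_h)|;A]$. Since $A$ is arbitrary, $-\varsigma x_2u\le C(\Lambda(y)+|x_2|)$. The two signs give (9).

For (10), take $\psi=-\operatorname{sgn}(u)\mathbf 1_{\{|u|>v^3\}}$ on $[T-v^{-2},T]$ and $\psi=0$ earlier. Then $u+\psi\in\mathcal K_{v^{-4}}$. By (7) and (8),

$$I\le Lv^{-4}+C\,\mathbb E\Big[(1+X)\int|\psi|\,dt\Big].$$

The event $\{1+X\le v^2\}$ contributes at most $I/v$ to the expectation. Its complement contributes at most $v^{-4}\mathbb E(1+X)^2$. This proves (10). ∎

### B. Upper Bounds

**Lemma 6 (Upper Tails).** *For large $v$,*

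$$\mathbb P(X\ge v)+\mathbb P(d_{\min}\le1/v)+\mathbb P(\mathcal E\ge v^4)\le Cv^{-5},\qquad\nu(|x_2|\ge v)\le Cv^{-6}.$$

*Proof.* **Step 1: episodes of high power.** Take $v$ larger than $4\sup|b|$ and than the bound on $|x_2(0)|$. A *$v$-episode* starts when $|x_2|$ reaches $v$. It ends when $|x_2|$ next equals $v/2$, or at $T$. Let $n(v)$ be the expected number of episodes, so that $\mathbb P(X\ge v)\le n(v)$.

For continuous $f\ge0$ we claim

$$\mathbb E\int_0^Tf(x_1)\mathbf 1_{\{|x_2|\ge v\}}dt\le\frac{4\,n(v)}v\int_0^Ef.\tag{11}$$

Define $F$ by $F'(y)=2\int_0^ye^{-v(y-y')/2}f(y')dy'$. Then $F'\ge0$, $\frac12F''+\frac v4F'=f$, and $F(E)-F(0)\le\frac4v\int_0^Ef$. During a charging episode $x_1$ has drift at least $v/4$, so $F(x_1)$ has drift at least $f(x_1)$. Apply Itô's formula over these episodes, and argue symmetrically for discharging ones. This proves (11). In particular,

$$\nu(|x_2|\ge v)\le Cn(v)/v.\tag{12}$$

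**Step 2: a recursion.** Take a smooth function $\varphi$, nondecreasing in $|y|$, equal to $0$ for $|y|\le v$ and to $1$ for $|y|\ge2v$, with $|\varphi'|\le C/v$ and $|\varphi''|\le C/v^2$. On each interval outside the $2v$-episodes, $\varphi(x_2)$ starts at $0$, and it ends at $1$ if an episode follows. With $S=\{v\le|x_2|\le2v\}$, Itô's formula gives

$$n(2v)\le\frac Cv\int_S(u\operatorname{sgn}x_2)^+d\nu+\frac C{v^2}\nu(S).\tag{13}$$

So $n$ is finite at large arguments. Fix $K\ge1$ and put $T_v=T-1/(Kv^2)$. Below, $C$ does not depend on $K$.

By (10), the times after $T_v$ contribute to the first term of (13) at most

$$\frac Cv\Big(\frac vK\,\mathbb P(X\ge v)+v^{-4}\Big)\le\frac CKn(v)+Cv^{-5}.$$

Before $T_v$, use (9), which gives $(u\operatorname{sgn}x_2)^+\le Cd^{-4}/v+C$ on $S$. There are three contributions.

- The additive constant and the last term of (13) give at most $Cn(v)/v^2$, by (12).
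- On $\{d>K/v\}$, apply (11) with $f=\min(d^{-4},(v/K)^4)$, whose integral is at most $C(v/K)^3$. This gives at most $Cn(v)/K^3$.
- On $\{d\le K/v\}$, put $\delta_j=2^{-j}K/v$ for $j\ge0$. The points of $S$ with $t\le T_v$ and $\delta_j/2<d\le\delta_j$ lie in $B(\delta_j,2K^3)$. Lemma 4 gives at most $C_Kv^{-2}\sum_j\delta_j^{-4}\delta_j^7\le C_Kv^{-5}$.

Altogether,

$$n(2v)\le C(K^{-1}+v^{-2})\,n(v)+C_Kv^{-5}.$$

Choose $K$, and then $v$, so large that the coefficient of $n(v)$ is at most $2^{-6}$. Then $v^5n(v)$ is bounded along a dyadic sequence. With (12) and monotonicity of tails, this proves the two bounds on $x_2$.

**Step 3: distance to the limits.** Let $H(\delta)=\mathbb P(d_{\min}\le\delta)$. Take a new $K\ge4$ and put $h=\delta^2/K$. Outside an event of probability $C_K\delta^5$, we have $X\le1/\delta$ and $B(2\delta,4K)$ is not visited. Then $d>2\delta$ on $[0,T-h]$, so $d(T-h)\in(2^j\delta,2^{j+1}\delta]$ for some $j\ge1$.

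On $[T-h,T]$ the drift moves $x_1$ by at most $\delta/2$. To reach $d\le\delta$, the noise must move by at least $2^{j-2}\delta$. Hence, for small $\delta$,

$$H(\delta)\le C_K\delta^5+\sum_{j\ge1}2e^{-K4^j/32}H(2^{j+1}\delta).$$

Choose $K$ with $\sum_j2e^{-K4^j/32}2^{5(j+1)}\le\frac12$. For every $\delta'>0$, the finite number $s=\sup_{\delta\ge\delta'}H(\delta)/\delta^5$ satisfies $s\le C+s/2$. Thus $H(\delta)\le C\delta^5$.

**Step 4: effort.** We use the argument of the Garsia–Neveu lemma. By Lemma 3, $e_\tau\le Y:=C(d_{\min}^{-4}+X^4)$ for every stopping time $\tau$. Steps 2 and 3 give $\mathbb P(Y>z)\le Cz^{-5/4}$. Let $\tau$ be the first time at which $\int_0^tu^2ds=z$. By (W),

$$z\,\mathbb P(\mathcal E\ge2z)\le\mathbb E[e_\tau;\mathcal E\ge z]\le C\,\mathbb P(\mathcal E\ge z)^{1/5}.$$

So $a(z)=z^{5/4}\mathbb P(\mathcal E\ge z)$ satisfies $a(2z)\le Ca(z)^{1/5}$, and is therefore bounded. ∎

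### C. Matching Lower Bounds

The reflection $(x_1,x_2)\mapsto(E-x_1,-x_2)$ preserves our class of problems. It suffices to treat the lower capacity limit.

**Lemma 7 (Slow Visits Occur).** *Let $\tau_\delta$ be the first time at which $x_1=\delta$. There is $K\ge1$ such that, for small $\delta$, the event*

$$A_\delta=\{\tau_\delta\le T/2,\ |x_2(\tau_\delta)|\le K/\delta\}$$

*has probability $\asymp\delta^5$.*

*Proof.* Let $m(\theta)$ be the optimal cost under the constraints $x_1\in[\theta,E]$ on $[0,T/2]$ and $x_1\in[0,E]$ afterwards. The function $m$ is convex and $m(0)=J(u)$. We first show that $m(-E/2)<m(0)$.

For small $\delta_0$, the event $G=\{x_1(T/4)<\delta_0,\ |x_2(T/4)|<1\}$ has positive probability. To see this, take an open rectangle with compact closure in $\mathcal D$ that contains $(\delta_0/2,0)$ and the support of $x(0)$. Stop the martingale $\int(x_2-b)dw_1+\int\sigma^{-1}u\,dw_2$ when $x$ leaves the rectangle. By Lemma 3, its conditional remaining quadratic variation is bounded, so it is a BMO martingale.

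The stochastic exponential of a continuous BMO martingale is a uniformly integrable martingale [16, Thm. 2.3]. By Girsanov's theorem, under an equivalent measure $(x_1,x_2/\sigma)$ is a planar Brownian motion until the exit. Hence $\mathbb P(G)>0$.

On $G$, Lemma 2 and (4) give $V_{T/4}\ge c\delta_0^{-4}-C$. Let $a(t)=\frac E2(2-4t/T)^+$. On $G$, switch at $T/4$ to Lemma 1 applied to $(x_1+a,x_2)$, which obeys (1) with $b-a'$ in place of $b$. Its first coordinate starts near $E/2$, so the new remaining cost is bounded independently of $\delta_0$. The new control is feasible for $m(-E/2)$. For small $\delta_0$ it is strictly cheaper than $u$.

Convexity now gives $m(\theta)-m(0)\ge c\theta$ for $\theta>0$. Let $\pi=\mathbb P(\tau_\delta\le T/2)$. On this event, switch at $\tau_\delta$ to Lemma 1 for the interval $(\delta/2,E)$. The result is feasible for $m(\delta/2)$. By (4), Lemma 6 and (W),

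$$c\delta\le C\,\mathbb E[\delta^{-4}+X^3/\delta;\ \tau_\delta\le T/2]\le C\delta\Big(\frac\pi{\delta^5}+\Big(\frac\pi{\delta^5}\Big)^{2/5}\Big).$$

Thus $\pi\ge c\delta^5$. Since $\mathbb P(X>K/\delta)\le CK^{-5}\delta^5$, a large $K$ gives $\mathbb P(A_\delta)\ge\pi/2$. The upper bound is in Lemma 6. ∎

**Theorem 2 (Universal Power Laws).** *Under Assumption 1, the best response to any bounded measurable deterministic price satisfies, for both signs and all large $v$,*

$$\mathbb P\Big(\sup_{t\le T}\pm x_2(t)\ge v\Big)\asymp v^{-5},\qquad\mathbb E\int_0^T\mathbf 1_{\{\pm x_2\ge v\}}dt\asymp v^{-6},$$

$$\mathbb P(d_{\min}\le1/v)\asymp v^{-5},\qquad\mathbb P\Big(\int_0^Tu^2dt\ge v\Big)\asymp v^{-5/4}.$$

*In particular, under Assumptions 1 and 2 these laws hold for the MFG equilibrium.*

*Proof.* Lemma 6 gives the upper bounds. Lemma 7, with Lemma 2 applied on $A_\delta$, gives the three lower bounds on probabilities. It remains to show that a high power lasts for a time of order $1/v$.

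Put $v=3K/\delta$. Let $\tau$ be the first time at which $x_2=v$ and $\epsilon/v\le x_1\le E/4$. We have $\mathbb P(d_{\min}\le\epsilon/v)\le C\epsilon^5v^{-5}$. So Lemmas 2 and 7 give $\mathbb P(\tau\le3T/4)\ge cv^{-5}$ for a small fixed $\epsilon>0$.

Work on this event. Let $\zeta$ be the first time after $\tau$ at which $x_2$ leaves $(v/2,2v)$ or $x_1$ reaches $E/2$. By (9),

$$|u|\le C_2(x_1^{-4}/v+v^2)\quad\text{a.e. on }[\tau,\zeta].$$

Let $\beta$ be the increment of $w_1$ after $\tau$, and set $y(s)=\epsilon+s/4+v\beta(s/v^2)$. The law of $y$ does not depend on $v$. Until $\zeta$ we have $x_1(\tau+s)\ge y(v^2s)/v$.

The event

$$G=\Big\{y>0\text{ on }[0,\infty),\ \int_0^\infty y^{-4}ds\le\frac1{8C_2}\Big\}$$

has positive probability. Indeed, for small $a$ it contains the event that $y>\epsilon/2$ on $[0,a]$ and $y(a+s)\ge1/a+s/8$ for all $s\ge0$.

Let $\epsilon'=\min(1/(8C_2),E/24)$. Intersect $G$ with the event that, on $[\tau,\tau+\epsilon'/v]$, $w_1$ moves by at most $E/16$ and $\sigma w_2$ by at most $v/8$. For large $v$ the intersection has conditional probability at least $\mathbb P(G)/2$.

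On the intersection, up to time $\zeta\wedge(\tau+\epsilon'/v)$, we have $\int|u|\,dt\le v/8+v/8$. Hence $|x_2-v|\le3v/8$ and $x_1\le E/4+3\epsilon'+E/16<E/2$. So $\zeta>\tau+\epsilon'/v$, and $\nu(x_2\ge v/2)\ge cv^{-6}$. ∎

**Remark 2.** The constants depend on the data, but the exponents do not. No price and no quadratic weight on the power can lighten the tails. The ramping cost has finite mean and infinite variance, and the largest power in a fleet of $N$ agents has order $N^{1/5}$ in probability. The exponents come from optimality, since Lemma 1 provides safe controls whose power lies in $L^k(\nu)$ for any prescribed $k$.

## V. The ε-Nash Property

Let $N\ge2$, and let all agents use independent copies of one control in $\mathcal K$. Write $J^N$ for the cost (2) at the price $p^N$. A deviation of agent $i$ is *decentralized* if it belongs to $\mathcal K$, so that it uses only local information as in [1]. It is *centralized* if it is safe, square integrable and adapted to the initial states and noises of all agents.

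Let $\varepsilon_N^{\rm dec}\le\varepsilon_N^{\rm cen}$ be the suprema of the gains from such deviations. Both are set to $\infty$ if the payment $p^Nx_{2,i}$ under the profile is not $\nu$-integrable.

**Theorem 3 (Sharp ε-Nash Threshold).** *Let Assumptions 1 and 2 hold, and let every agent use $u^\star$.*

*(a) $\varepsilon_N^{\rm dec}\to0$ if and only if*

$$\int_1^\infty\frac{|\alpha(v)|+|\alpha(-v)|}{v^6}\,dv<\infty.\tag{14}$$

*If (14) fails, then $\mathbb E\int_0^T(p^Nx^\star_{2,i})^+dt=\infty$ for every $N$.*

*(b) If $|\alpha(v)|\le C(1+|v|^q)$ with $q<9/2$, then $\varepsilon_N^{\rm cen}\to0$. If $\alpha$ is Lipschitz, then $\varepsilon_N^{\rm cen}\le C/N$.*

*Proof.* **Necessity.** Suppose the integral of $|\alpha(v)|$ diverges; the other case is symmetric. For some $M$, the event that all other agents keep $|x_2|\le M$ has positive probability. It is independent of agent $i$. On it, whenever $x_{2,i}\ge0$,

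$$(p^Nx_{2,i})^+\ge f(x_{2,i}),\qquad f(v)=v\,\alpha(v/N-M-\sup|r_g|)^+ .$$

The function $f$ is nondecreasing on $[0,\infty)$. By Theorem 2, for a large $v_0$,

$$\int f(x_{2,i}^+)\,d\nu\ge c\int_{v_0}^\infty f(v)v^{-7}dv=\infty.$$

**A bound on the gain.** Put $Z=\frac1N\sum_{j\ne i}x_{2,j}-r_g$ and $\Delta=\alpha(Z)-p^\star$. These are unaffected by a deviation of agent $i$. Let $u$ be a deviation with state $x$, and let $h=x-x^\star$. Monotonicity gives $\alpha(Z+x_2/N)x_2\ge\alpha(Z)x_2$. With (6),

$$J^N(u)\ge J(u^\star;p^\star)+\int\Delta\,x_2^\star\,d\nu+\int\Delta\,h_2\,d\nu+\tfrac12\|u-u^\star\|^2.\tag{15}$$

The estimates below show that these integrals exist in each case considered. The gain from $u$ is therefore at most

$$a_N+\Big|\int\Delta\,h_2\,d\nu\Big|-\tfrac12\|u-u^\star\|^2,\qquad a_N=\int\big(\alpha(Z+x_2^\star/N)-\alpha(Z)\big)x_2^\star\,d\nu.\tag{16}$$

**Sufficiency.** Let $Y_N=\frac1N\sum_j|x_{2,j}^\star|$. The right-hand condition in (W) is preserved by averaging. So Theorem 2 gives $\nu(Y_N>v)\le Cv^{-6}$, uniformly in $N$. Consequently $f(Y_N)$ is uniformly integrable for every nondecreasing $f\ge0$ with $\int_1^\infty f(v)v^{-7}dv<\infty$.

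Under (14), this applies to

$$f(v)=(1+v)\max\{|\alpha(y)|:|y|\le v+\sup|r_g|\}.$$

By the law of large numbers, $\Delta\to0$ and $p^N\bar x_2^N\to p^\star\,\mathbb Ex_2^\star$ in $L^1(\nu)$. By exchangeability and independence,

$$a_N=\int p^N\bar x_2^N\,d\nu-\int_0^T\mathbb E\alpha(Z)\,\mathbb Ex_2^\star\,dt\longrightarrow0.$$

For a decentralized deviation, $h_2$ is independent of $\Delta$. Hence $|\int\Delta h_2\,d\nu|\le\sqrt T\,\|\Delta\|_{L^1}\|u-u^\star\|$. By (16),

$$\varepsilon_N^{\rm dec}\le a_N+\tfrac T2\|\Delta\|_{L^1}^2\longrightarrow0.$$

**Centralized deviations.** We have $h_1'=h_2$, $h_2'=u-u^\star$, $h(0)=0$ and $|h_1|\le E$. Integrating by parts, as in the Gagliardo–Nirenberg inequality,

$$\int_0^Th_2^4\,dt=-3\int_0^T(h_1-h_1(T))\,h_2^2\,h_2'\,dt .$$

By Cauchy–Schwarz, $\|h_2\|_{L^4}^2\le6E\|u-u^\star\|$. If $q<9/2$, the choice $f(v)=(1+v)^{4q/3}$ shows that $\Delta\to0$ in $L^{4/3}(\nu)$. Hölder's inequality and (16) give $\varepsilon_N^{\rm cen}\le a_N+C\|\Delta\|_{L^{4/3}}^{4/3}\to0$.

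If $\alpha$ is Lipschitz, then $a_N\le C/N$ and $\|\Delta\|^2\le C/N$. Since $\|h_2\|\le T\|u-u^\star\|$, (16) gives $\varepsilon_N^{\rm cen}\le C/N$. ∎

**Remark 3.** Both prices simulated in [1] are Lipschitz. For $\alpha(v)=v^5$, by contrast, a deviation gains an infinite amount. Indeed, $\alpha(Z)\in L^1(\nu)$ by Theorem 2, so the negative part of the payment is integrable and $J^N(u^\star)=+\infty$. The safe control of Lemma 1 has $x_2\in L^6(\nu)$, and hence a finite cost.

The failure can be repaired by giving up optimality on a rare event.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\alpha$ have polynomial growth. There are controls $u^{(N)}\in\mathcal K$ with $\|u^{(N)}-u^\star\|\to0$ whose profiles satisfy $\varepsilon_N^{\rm cen}\to0$.*

*Proof.* Let $|\alpha(v)|\le C(1+|v|^q)$ with $q\ge1$. Let $u^n$ follow $u^\star$ until $d\le1/n$ or $|x_2|\ge n$, and then use Lemma 1 with $k=2q+2$. The switch has probability at most $Cn^{-5}$ and adds a conditional cost of at most $Cn^4$. By (6), $\|u^n-u^\star\|^2\le C/n$. Hence $p_n=\alpha(\mathbb Ex_2^n-r_g)$ tends uniformly to $p^\star$.

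Fix $n$ and let all agents use $u^n$. Since $x_2^n\in L^{2q+4}(\nu)$, as $N\to\infty$ the cost of the profile tends to $J(u^n;p_n)$, and $\alpha(Z)\to p_n$ in $L^2(\nu)$. Inequality (15) holds for this profile too. It shows that every deviation costs at least $J(u^\star;p^\star)-C\|\Delta\|-C\|\Delta\|^2$.

So $\limsup_N\varepsilon_N^{\rm cen}$ tends to $0$ as $n\to\infty$. Take $u^{(N)}=u^{n(N)}$ with $n(N)\to\infty$ slowly enough. ∎

## VI. Chance Constraints

Fix a bounded measurable deterministic price, with best response $u$ as in Section IV. Let $j(\eta)$ be the infimum of $J$ over the controls for which $x_1$ leaves $[0,E]$ with probability at most $\eta$. Thus $j(0)=J(u)$.

**Lemma 8 (Rescue).** *Let $0<\theta\le1$ and $x_1(\tau)\in[0,E]$. Suppose a continuation from $\tau$ with effort $e$ keeps $x_1$ in $[0,E]$ with conditional probability at least $1/2$. Then some continuation with effort at most $C(\theta^{-4}+e)$ keeps $x_1$ in $[-3\theta,E+3\theta]$ almost surely.*

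*Proof.* By symmetry let $v=x_2(\tau)\ge0$. Put $s_0=T-\tau$ and $\Gamma=E-x_1(\tau)+\theta$.

For some $C_0\ge1$, the noises and $b$ displace $x_1(\tau+s)$ by at most $C_0\sqrt s$ with probability at least $3/4$. The displacement due to the control has second moment at most $s^3e$. With probability at least $1/4$, the first bound holds and the constraint is met. Hence

$$vs\le E-x_1(\tau)+C_0\sqrt s+2\sqrt e\,s^{3/2}\qquad(s\le s_0).$$

Let $a=C_0^3\theta^{-2}+2\sqrt e$. Using $r\le\theta+r^3/\theta^2$ for $r\ge0$, we obtain

$$vs\le\Gamma+as^{3/2}\quad(s\le s_0),\qquad\sqrt{s_0}\le\theta+as_0^{3/2}.\tag{17}$$

If $v^3\le32a^2\Gamma$, apply Lemma 1 on $(-\theta,E+\theta)$.

Suppose instead that $v^3>32a^2\Gamma$. Then $vs_0<2\Gamma$, since otherwise $s=2\Gamma/v$ in (17) would give $v^3\le8a^2\Gamma$. It follows that $as_0^{3/2}<\Gamma/2$. Let

$$y(s)=x_1(\tau)+vs-32as^2/\sqrt{s_0}$$

until $y'$ vanishes, and let $y$ be constant afterwards. Then $\int_0^{s_0}y''^2ds\le Ca^2$.

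We claim $y+as_0^{3/2}\le E+\theta$. It suffices to check this on the parabola. For $s\le s_0/4$ it follows from $vs\le\Gamma/2$, and for $s\ge s_0/4$ it follows from (17). Thus $0\le y\le E+2\theta-\sqrt{s_0}$.

The pair $(x_1-y,\,x_2-y')$ obeys (1) from $(0,0)$, with the control shifted by $y''$. It suffices to keep its first coordinate in $(-\theta,\sqrt{s_0}+\theta)$, an interval of length $\ell=\sqrt{s_0}+2\theta$. Divide this coordinate by $\ell$ and time by $\ell^2$, and multiply the second coordinate by $\ell$. This gives (1) with unit capacity, horizon at most $1$ and bounded coefficients, and it multiplies the effort by $\ell^4$. Lemma 1 yields a control whose effort in the original units is at most $C\ell^{-4}(\theta/\ell)^{-4}=C\theta^{-4}$. ∎

**Theorem 4 (Cost of Reliability).** *Under Assumption 1, for any bounded measurable deterministic price,*

$$j(0)-j(\eta)\asymp\eta^{1/5}\qquad\text{as }\eta\to0.$$

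*Proof.* For the lower bound, set the control to zero after $\tau_\delta$ on the event $A_\delta$ of Lemma 7. The violation probability is at most $C\delta^5$. By Lemma 2 and (4), the saving is at least $(c\delta^{-4}-C\delta^{-2})\mathbb P(A_\delta)\ge c\delta$. Take $\delta=(\eta/C)^{1/5}$.

For the upper bound, let $u'$ have violation probability at most $\eta$, and put $\theta=\eta^{1/5}$. The conditional violation probability is a continuous martingale. Let $\tau$ be the first time it is at least $1/2$, and let $G=\{\tau\le T\}$. Then $\mathbb P(G)\le2\eta$. No violation occurs before $\tau$ or outside $G$.

On $G$, replace $u'$ after $\tau$ using Lemma 8 if $\tau>0$, and Lemma 1 if $\tau=0$. This gives $\tilde u\in\mathcal K_{3\theta}$. By Lemma 6 and (W), $\|u\mathbf 1_G\|^2+\|g\mathbf 1_G\|^2\le C\theta$. Hence

$$\|\tilde u-u'\|^2\le C(\eta\theta^{-4}+\|u'\mathbf 1_G\|^2)\le C(\theta+\|u'-u\|^2).$$

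Since $\tilde u-u'$ vanishes outside $G$, (3), (7) and (8) give

$$\begin{aligned}J(u')-J(u)&\ge DJ(u)[\tilde u-u]+DJ(u)[u'-\tilde u]+\tfrac12\|u'-u\|^2\\&\ge-3L\theta-C\sqrt\theta\big(\sqrt\theta+\|u'-u\|\big)+\tfrac12\|u'-u\|^2\ \ge\ -C\theta.\end{aligned}$$

∎

## VII. CONCLUSION

With a hard capacity limit, the ramp-controlled charging game of [1] keeps a unique MFG equilibrium, but its charging power and ramping cost acquire power-law tails with fixed exponents. These tails determine exactly which prices make the MFG strategy asymptotically Nash against decentralized deviations. They also give the order $\eta^{1/5}$ of the saving offered by a chance constraint. We have not determined whether (14) suffices against centralized deviations, for which our proof needs a growth exponent below $9/2$. Exact tail constants and longer chains of integrators also remain open.

## References

[1] N. Al Dandachly, S. Gao, and R. Malhamé, "Price-coordinated mean field games with state augmentation for decentralized battery charging," arXiv:2604.05269, 2026.

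[2] J.-M. Lasry and P.-L. Lions, "Mean field games," *Jpn. J. Math.*, vol. 2, 2007.

[3] M. Huang, P. E. Caines, and R. P. Malhamé, "Large-population cost-coupled LQG problems with nonuniform agents: Individual-mass behavior and decentralized ε-Nash equilibria," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[4] J.-M. Lasry and P.-L. Lions, "Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints," *Math. Ann.*, vol. 283, 1989.

[5] A. Porretta and M. Ricciardi, "Ergodic problems for second-order mean field games with state constraints," arXiv:2310.02652, 2023.

[6] T. De Angelis and E. Ekström, "A class of stochastic control problems with state constraints," arXiv:2603.04880, 2026.

[7] M. Lise and N. Touzi, "Singular backward SDEs for optimal control with state constraints," arXiv:2609.31487, 2026.

[8] Y. Achdou, P. Mannucci, C. Marchi, and N. Tchou, "Deterministic mean field games with control on the acceleration and state constraints," *SIAM J. Math. Anal.*, vol. 54, 2022.

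[9] A. Clark, "Control barrier functions for stochastic systems," *Automatica*, vol. 130, 2021.

[10] O. So, A. Clark, and C. Fan, "Almost-sure safety guarantees of stochastic zero-control barrier functions do not hold," arXiv:2312.02430, 2023.

[11] A. Patil, A. Duarte, A. Smith, T. Tanaka, and F. Bisetti, "Chance-constrained stochastic optimal control via path integral and finite difference methods," arXiv:2205.00628, 2022.

[12] C. Geiersbach, R. Henrion, and P. Pérez-Aros, "Numerical solution of an optimal control problem with probabilistic and almost sure state constraints," arXiv:2311.15115, 2023.

[13] H. Deng and M. Krstić, "Stochastic nonlinear stabilization I: A backstepping design," *Systems Control Lett.*, vol. 32, 1997.

[14] K. P. Tee, S. S. Ge, and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, vol. 45, 2009.

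[15] G. Brunick and S. Shreve, "Mimicking an Itô process by a solution of a stochastic differential equation," *Ann. Appl. Probab.*, vol. 23, 2013.

[16] N. Kazamaki, *Continuous Exponential Martingales and BMO*, Lecture Notes in Math. 1579. Springer, 1994.
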